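# A Note on the Metric Quadratic Assignment Problem When Locations May Be Shared

Claude

*Autonomous unpublished manuscript*

**1.** Suppose that $n$ plants are to be placed on $n$ locations. Plant $v$ at location $i$ incurs a site cost $c_{vi}\ge 0$, the revenue it forgoes by not being at its best location. Plants $u$ and $v$ exchange $a_{uv}\ge 0$ tons, both directions counted, and it costs $b(i,i')$ to move a ton from $i$ to $i'$. Throughout, $b$ is assumed symmetric, zero on the diagonal, and subject to the triangle inequality. The data are rational, and units are chosen to make $a$ and $b$ integers. For a map $f$ of plants to locations put

$$c(f)=\sum_v c_{v f(v)},\qquad \tau(f)=\sum_{u<v}a_{uv}\,b(f(u),f(v)).$$

**Problem 1.** Find a one-to-one map $f$ which minimizes $c(f)+\tau(f)$.

This is the metric case of the quadratic assignment problem of [Beckmann and Koopmans]. They showed that rents and commodity prices do not in general sustain its solution. Prices belong to a model with divisible plants, and in that model a fraction $1/n$ of each plant can stand at every location, so that nothing is shipped. It was found later that no polynomial algorithm comes within a constant factor of the optimum unless P = NP [Queyranne].

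The divisible model gives up both the wholeness of plants and the exclusive occupation of locations. We keep the plants whole, and ask how much sharing of locations is needed for the problem to become tractable. The question can be treated in a more general form. Let there be $n$ plants, $m$ locations, and some resources, each available in amount 1. Plant $v$ at location $i$ uses $g^k_{vi}\ge 0$ of resource $k$. The *overload* of $f$ is $\max_k\sum_v g^k_{vf(v)}$, and $f$ is *feasible* if its overload is at most 1.

**Problem 2.** Find a feasible map $f$ which minimizes $c(f)+\tau(f)$.

Problem 1 has one resource for each location. Its overload is the largest number of plants on one location. Let $N$ be the total number of plants, locations and resources. By adding idle plants and resources we may assume $n\ge4$ and $N\ge 6$.

**Theorem 1.** *There is a randomized algorithm, running in expected polynomial time, which for every instance of Problem 2 that has a feasible map finds, with probability at least $1-e^{-N}$, a map $F$ of overload $O(\log^2N)$ such that*

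$$c(F)+\tau(F)\le\Big(1+\frac1N\Big)c(f)+O(\log n\,\log\log n)\,\tau(f)\qquad\text{for every feasible } f .$$

Nothing is assumed about the pattern of flows, the dimension of the geography, or the ratio of largest to smallest distance or tonnage. The exponent 2 in the overload is the right one, under a standard complexity assumption.

**Theorem 2.** *Fix $\varepsilon>0$ and an integer $\kappa\geq 1$. Unless every problem in NP has a randomized quasi-polynomial algorithm, no randomized quasi-polynomial algorithm finds, for every instance of Problem 1, a map with at most $(\log n)^{2-\varepsilon}$ plants per location and cost at most $2^{n^\kappa}$ times the optimum. This holds even if $c=0$ and $b$ is an ultrametric.*

**2.** Without resources, Problem 2 is the metric labeling problem. It can be approximated within $O(\log m)$ [Kleinberg and Tardos; Fakcharoenphol, Rao and Talwar] and within $O(\log n)$ [Archer et al.]. It is hard to approximate within $(\log n)^{1/2-\varepsilon}$ [Chuzhoy and Naor]. As a function of $n$, the cost factor in Theorem 1 is therefore within $O(\log\log n)$ of the best known for the problem with no capacities at all. We do not prove that this factor is optimal.

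Capacities on locations were studied by [Andrews et al.]. They obtained a factor $O(\log n)$ for a fixed number of locations, and showed that any finite factor requires overload $(\log m)^{1/2-\varepsilon}$ under a complexity assumption. Bounds on cost and overload together are known for uniform distances [Naor and Schwartz] and for regular hierarchies of locations [Räcke and Stotz]. We know of no published polynomial algorithm with polylogarithmic bounds on both for general flows and distances.

The closest method is that of [Bansal et al.] and [Dinitz, Kortsarz and Li]. It labels a tree of depth $D$ under resource constraints by means of a linear program with a variable for every history of labels along a path. Combined with the tree decompositions of [Räcke], it takes time $N^{O(\log n)}$. Our task is to avoid these histories. Sections 3 to 5 give each plant only polynomially many *addresses*, at a loss of $O(\log n\log\log n)$ in transport cost. Sections 6 to 8 round a linear program over addresses with a further loss of only a constant. Section 9 interprets its dual as a system of rents, and Sections 10 and 11 prove Theorem 2.

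**3.** We first reroute the flows along a tree. For a semimetric $d$ on the set $V$ of plants write $a(d)=\sum_{u<v}a_{uv}d(u,v)$. Thus $\tau(f)=a(d_f)$, where $d_f(u,v)=b(f(u),f(v))$.

Call a rooted tree $T$ on $V$ *shallow* if its depth is at most $D=\lfloor\log_2n\rfloor$. Denote by $v^-$ the parent of $v$, and by $T_v$ the set consisting of $v$ and its descendants. An edge is named by its lower end. Let $w_v$ be the tonnage between $T_v$ and its complement, and put $w_T(d)=\sum_v w_v\,d(v,v^-)$. This is the cost of sending every flow along its path in $T$, so

$$a(d)\le w_T(d).\tag{1}$$

The next lemma is the duality argument of [Räcke] (see also [Andersen and Feige]), with a bound on depth added.

**Lemma 1.** *One can list in polynomial time shallow trees such that, for every semimetric $d$, some listed tree has $w_T(d)\le O(\log n)\,a(d)$.*

*Proof.* Suppose first that $d$ is given. By [Fakcharoenphol, Rao and Talwar] one can find deterministically, in polynomial time, an ultrametric $U\ge d$ with $a(U)\le O(\log n)a(d)$. (Points at distance zero are first merged.) Round its nonzero values up to powers of 2.

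Each ball of $U$ with more than one point splits into *parts*: its maximal balls of smaller diameter, or its single points if its diameter is zero. Represent a single point by itself, and every other ball by the representative of a largest part. Make the representatives of the remaining parts children of that plant.

The largest ball represented by a plant at least doubles in size from child to parent, so the resulting tree is shallow. The path from a point of a ball to its representative uses edges created in distinct nested balls, so its $d$-length is at most twice the $U$-diameter of the ball. Hence the path from $u$ to $v$ has length at most $4U(u,v)$. It follows that $w_T(d)\le\gamma\, a(d)$ for an integer $\gamma=O(\log n)$ independent of $d$.

Now consider the polyhedron of semimetrics $d$ with $a(d)\le1$ and $w_T(d)\ge\gamma+1$ for all shallow $T$. We have just shown how to find a violated inequality at any point. The ellipsoid method therefore declares the polyhedron empty after polynomially many calls [Grötschel, Lovász and Schrijver, Section 6.4]. List the trees produced.

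The same run is valid for the polyhedron defined with the listed trees only, so that polyhedron is empty too. If $a(d)>0$, apply this fact to $d/a(d)$. If $a(d)=0$, apply it to arbitrarily large multiples of $d$. ∎

**4.** Fix a shallow tree. We attach to each edge a *reach*, in such a way that the largest reach on a path bounds the distance between its ends, and only few sequences of reaches can occur.

A *pattern* is a choice of integers $e_v$ on the edges such that $0\le e_v\le\lceil\log_2n\rceil$, and $e_v\ge e_{v^-}-1$ whenever $v^-$ is not the root. Given a number $G\geq 0$, the reaches of the pattern are

$$\rho_v=G\,2^{-e_v}/w_v\qquad(\rho_v=\infty\ \text{ if } w_v=0).$$

Along a path from the root, $e_v+\operatorname{depth}(v)$ is nondecreasing and lies between 1 and $\lceil\log_2n\rceil+D$. Patterns therefore have at most $2^{\lceil\log_2n\rceil+2D-1}\le n^3$ different restrictions to any one such path.

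**Lemma 2.** *For every map $f$ there are a number $G\in\{0,1,2,4,\dots\}$ and a pattern such that*

$$d_f(t,v)\le\max\{\rho_u: u\text{ an edge between }t\text{ and }v\}\tag{2}$$

*for every proper ancestor $t$ of $v$. Both $G$ and $\sum_vG2^{-e_v}$ are at most $O(\log D)\,w_T(d_f)$.*

*Proof.* Put $\ell_v=d_f(v,v^-)$. We first find numbers $\sigma_v$ which satisfy (2) in place of the $\rho_v$.

For each $r\in 2^{\mathbb Z}$ call the edge $v$ *$r$-long* if $\ell_v\ge r/D$. Let $h_r(v)$ be the total length of the $r$-long edges between the root and $v$. Draw $\theta_r$ uniformly from $[0,r)$, and say that $v$ is *cut at $r$* if the interval $(h_r(v^-),h_r(v)]$ meets $\theta_r+r\mathbb Z$. This has probability $\min(1,\ell_v/r)$ for $r\le D\ell_v$, and probability zero otherwise.

Let $\sigma_v$ be four times the largest $r$ at which $v$ is cut, with $\sigma_v=0$ if $\ell_v=0$. Then

$$E\sigma_v\le4\sum_{r\le D\ell_v}\min(r,\ell_v)\le4(3+\log_2D)\,\ell_v .$$

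Suppose the largest $\sigma_u$ on a descending path is $4r>0$. No edge of the path is cut at $2r$. Its $2r$-long edges thus have total length at most $2r$, and so have its other edges, of which there are at most $D$. This gives (2), which is trivial when the largest $\sigma_u$ is zero. Fix an outcome with $Z=\sum w_v\sigma_v\le4(3+\log_2D)w_T(d_f)$.

Since $\sigma_v\ge\ell_v$, and $\sigma_v=0$ when $\ell_v=0$, the number $Z$ is zero or at least 1. Take $G=0$ in the first case, and otherwise the power of 2 with $Z\le G<2Z$. Let $e_v$ be the largest integer in $[0,\lceil\log_2n\rceil]$ such that

$$G2^{-e_v}\ge 2^{-\operatorname{dist}(v,u)}w_u\sigma_u\qquad\text{for all }u\in T_v,$$

where dist counts edges. The value 0 always qualifies.

Taking $u=v$ gives $\rho_v\ge\sigma_v$, so (2) holds. If $e_v$ is not at the upper limit, some $u$ rules out $e_v+1$ for $v$. The same $u$ rules out $e_v+2$ for $v^-$, so the $e_v$ form a pattern. Finally,

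$$G2^{-e_v}\le G/n+2\sum_{u\in T_v}2^{-\operatorname{dist}(v,u)}w_u\sigma_u,$$

and summing over $v$ gives at most $G+4Z\le6Z$. ∎

Only polynomially many values of $G$ can occur, and the algorithm will try them all.

**5.** We turn to the locations. Let $r_0>r_1>\dots>r_h=1/64$ be consecutive powers of 8 with $r_0\ge\max(1,\max b)$. Write $B(i,r)$ for the set of locations within distance $r$ of $i$.

For $1\le j\le h$ define a map $\nu_j$ of the locations into themselves as follows. Among the locations not yet treated, choose $\omega$ with the largest $|B(\omega,2r_j)|$. Put $\nu_j(x)=\omega$ for every untreated $x$ within $4r_j$ of $\omega$, and repeat. Let

$$\Omega_j(i)=\{\nu_j(x):b(x,i)\le r_j\}.$$

Every member of $\Omega_j(i)$ lies within $5r_j$ of $i$. Similar nets appear in [Chan, Dinitz and Gupta], and [Bartal and Mendel] use volume ratios to limit the number of copies of a point.

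**Lemma 3.** *For every location $i$, $\ \prod_{j=1}^h|\Omega_j(i)|\le m$.*

*Proof.* The chosen centers are more than $4r_j$ apart, so their balls of radius $2r_j$ are disjoint. Let $\omega=\nu_j(x)$ with $b(x,i)\le r_j$. By the rule of choice,

$$|B(\omega,2r_j)|\ge|B(x,2r_j)|\ge|B(i,r_j)|,$$

and $B(\omega,2r_j)\subseteq B(i,8r_j)$. Hence $|\Omega_j(i)|\le|B(i,r_{j-1})|/|B(i,r_j)|$, and the product telescopes. ∎

Fix $T$ and $G$. A pattern determines for each plant $v$ its *leaders* $t_1,\dots,t_h$. Here $t_j$ is the highest ancestor of $v$, possibly $v$ itself, which is joined to $v$ by edges of reach at most $r_j$. An *address* of $v$ is a sequence

$$\alpha=\big((t_1,\omega_1),\dots,(t_h,\omega_h),(v,i)\big)$$

in which the $t_j$ are the leaders of $v$ under some pattern, $i=i(\alpha)$ is a location, and $\omega_j\in\Omega_j(i)$ for each $j$. By Section 4 and Lemma 3, *a plant has at most $n^3m^2$ addresses*, however large $h$ is.

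We use $s$ for a prefix of an address, of length $|s|$ between 0 and $h+1$. The *head* of $s$ is the plant named in its last entry. The head of the empty prefix is the root. If two addresses, of the same or of different plants, have a common prefix of length $j\le h$, then

$$b(i(\alpha),i(\alpha'))\le10\,r_j.\tag{3}$$

For $j=h$ the distance is zero, since $b$ is integral.

**6.** Introduce an activity level $y(v,\alpha)\ge0$ for each plant $v$ and each of its addresses. Summing over the addresses of $v$ which begin with $s$, put

$$y_s(v)=\sum y(v,\alpha),\qquad g^k_s(v)=\sum g^k_{v\,i(\alpha)}\,y(v,\alpha),\qquad \Delta_s(v)=|y_s(v)-y_s(v^-)| .$$

**Problem 3.** Minimize

$$\sum_{v,\alpha}c_{v\,i(\alpha)}\,y(v,\alpha)+480\sum_vw_v\sum_{j=1}^hr_j\sum_{|s|=j}\Delta_s(v)$$

subject to $\sum_\alpha y(v,\alpha)=1$ for all $v$, and to

$$\sum_{v\in T_t}g^k_s(v)\le y_s(t)\tag{4}$$

for every resource $k$, every prefix $s$, and every plant $t$ in the subtree of the head of $s$.

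This is a linear program of polynomial size. For the empty prefix, (4) imposes the resource limits of the divisible model. For the other prefixes it requires the limits to hold conditionally on $t$ having that prefix.

**Lemma 4.** *For every feasible $f$ there are a listed tree $T$ and a value of $G$ for which Problem 3 has value at most $c(f)+O(\log n\log\log n)\,\tau(f)$.*

*Proof.* Choose $T$ by Lemma 1 for $d_f$, and choose $G$ and a pattern by Lemma 2. Give level 1 to the address of $v$ with the leaders of this pattern, with $\omega_j=\nu_j(f(t_j))$, and with $i=f(v)$. By (2), $b(f(t_j),f(v))\le r_j$, so this is an address.

Suppose $v$ has the prefix $s$, and $t$ lies between the head of $s$ and $v$. If $|s|\le h$, then $t$ has the same first $|s|$ leaders as $v$, and hence the same prefix. If $|s|=h+1$, then $t=v$. So whenever the left side of (4) is positive, the right side is 1. The left side is at most 1 because $f$ is feasible.

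If $\rho_v\le r_j$, then $v$ and $v^-$ have the same prefix of length $j$. An edge with $w_v>0$ therefore contributes at most

$$960\,w_v\sum_{r_j<\rho_v}r_j=O(G2^{-e_v}).$$

By Lemmas 2 and 1, these contributions add up to $O(\log D)\,O(\log n)\,\tau(f)$. ∎

**7.** Let $y$ satisfy the constraints of Problem 3. We shall draw an address for each plant, one entry at a time. Plants close together in $T$ should usually draw alike, but no set of plants which draws alike may be expected to use too much of any resource.

Draw $\theta$ uniformly from $[1,2)$. For each prefix $s$, take the plants with $y_s(v)>0$. Join $v$ to $v^-$ if $y_s(v)$ and $y_s(v^-)$ lie in the same interval $[\theta2^e,\theta2^{e+1})$, $e\in\mathbb Z$. The components so formed are the *cells* of $s$.

Let $t$ be the highest plant of a cell $C$. It lies in the subtree of the head of $s$, and $C\subseteq T_t$. Also $y_s(v)\ge y_s(t)/2$ throughout $C$. Hence (4) gives

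$$\sum_{v\in C}\frac{g^k_s(v)}{y_s(v)}\le2\qquad\text{for every resource }k.\tag{5}$$

A *group* is a set of plants which currently have the same prefix $s$ and lie in one cell of $s$. Initially all plants form one group at the empty prefix. A group at $s$, with $|s|\le h$, is divided by the procedure of [Kleinberg and Tardos], with cells as labels:

* A *label* is a pair $(s',C)$, where $s'$ extends $s$ by one entry and $C$ is a cell of $s'$. Let $\Lambda$ be the number of labels. For a member $v$ put $q_v(s')=y_{s'}(v)/y_s(v)$. These numbers add up to 1.
* Draw a label $(s',C)$ uniformly, and a threshold uniformly from $[0,1]$. Every member still waiting which lies in $C$ and has $q_v(s')$ above the threshold receives the label and moves to $s'$.
* Repeat until no member waits. Members with the same label form a new group.

Groups are treated one after another, with fresh draws. In the end each plant $v$ has a full address $\alpha$, and we put $F(v)=i(\alpha)$.

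In one draw, a waiting plant moves to $s'$ with probability $q_v(s')/\Lambda$. The expected time is therefore polynomial.¹ It also follows that, for every $\theta$,

$$\Pr(v\text{ passes through }s)=y_s(v).\tag{6}$$

**Lemma 5.** *The expectation of $c(F)+\tau(F)$ is at most the value of the minimand of Problem 3 at $y$.*

*Proof.* By (6), $E\,c(F)$ is the first term of the minimand. Fix an edge $v$ and write $u=v^-$.

Suppose $u$ and $v$ are in one group at $s$. Consider the first draw that moves at least one of them. The probability that it moves only one is at most the $\ell_1$ distance between their distributions on labels, and if it moves both they stay together. They are thus separated with probability at most

$$\sum_{s'}|q_u(s')-q_v(s')|+2\sum_{s'}\chi_{s'}\min(q_u(s'),q_v(s')).$$

Here $\chi_{s'}$ is 1 if $u$ and $v$ lie in different cells of $s'$, and 0 otherwise.

Given $\theta$, they are in one group at $s$ with probability at most $M_s=\min(y_s(u),y_s(v))$, by (6). Suppose for instance that $M_s=y_s(v)>0$. Then

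$$M_s|q_u(s')-q_v(s')|\le\Delta_{s'}(v)+q_u(s')\Delta_s(v).$$

Since $\Delta_s(v)\le\sum_{s'}\Delta_{s'}(v)$, the first sum contributes at most $2\sum_{s'}\Delta_{s'}(v)$ after multiplication by $M_s$. The other case is symmetric.

For the second sum, $M_s\min(q_u(s'),q_v(s'))\le M_{s'}$. An interval $(x,x']$ with $x>0$ contains a number $\theta2^e$ with probability at most $2(x'-x)/x$. Hence $M_{s'}E\chi_{s'}\le2\Delta_{s'}(v)$.

Summing over $s$, the probability that $u$ and $v$ are separated in choosing entry $j$ is at most $6\sum_{|s'|=j}\Delta_{s'}(v)$. By (3) their final distance is then at most $10r_{j-1}=80r_j$. If they are not separated in the first $h$ entries, it is zero. So $E\,w_T(d_F)$ is at most the second term of the minimand, and (1) completes the proof. ∎

**8.** It remains to bound the overload. The usual argument loses a factor proportional to the number $h$ of stages, which here is not bounded in terms of $N$. We instead charge the fluctuation at each stage to the fall in $\ln y_s(v)$. Since there are few addresses, the total fall is $O(\log N)$ with high probability.

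**Lemma 6.** *With probability at least $1-3N^{-3}$, the overload of $F$ is at most $1152\ln^2N$.*

*Proof.* Fix $\theta$ and a resource $k$. Put

$$K=9\ln N,\qquad \lambda_0=\frac1{16K},\qquad \lambda(x)=\max\big(0,\ \lambda_0-8\lambda_0^2\ln(1/x)\big)\quad(0<x\le1).$$

Let $p_s(v)=g^k_s(v)/y_s(v)$. At any moment, with $s(v)$ the current prefix of $v$, define

$$\Psi=\sum_v\lambda\big(y_{s(v)}(v)\big)\,p_{s(v)}(v).$$

Initially $\Psi\le\lambda_0$, by (4). We claim that $e^\Psi$ is a supermartingale over the individual draws.

Consider a draw for a group at $s$. Let $\xi_v(s')$ be the change in the term of $v$ if it moves to $s'$, and let $X$ be the change in $\Psi$. The plants which move lie in one cell of $s$ and in one cell of $s'$. By (5), their terms add up to a number in $[0,2\lambda_0]$ both before and after the move. Thus $|X|\le2\lambda_0\le1$, and

$$e^X\le1+X+X^2\le1+\sum_{v\text{ moves}}\big(\xi_v+2\lambda_0|\xi_v|\big).$$

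A waiting plant moves to $s'$ with probability $q_v(s')/\Lambda$. It is therefore enough to show, for each $v$, that

$$\sum_{s'}q_v(s')\big(\xi_v(s')+2\lambda_0|\xi_v(s')|\big)\le0.\tag{7}$$

Abbreviate $p=p_s(v)$ and $\lambda=\lambda(y_s(v))$. For each $s'$ with $q=q_v(s')>0$ put

$$z=q\,p_{s'}(v),\qquad\delta=\lambda-\lambda(y_{s'}(v))=\min\big(\lambda,\ 8\lambda_0^2\ln(1/q)\big).$$

Then $\sum q=1$, $\sum z=p$, and $q\xi_v=\lambda(z-qp)-\delta z$. The numbers $z-qp$ add up to zero. Each is at most $z(1-q)$, because $p\ge z$. Hence $\sum|z-qp|\le2\sum z(1-q)$, and the left side of (7) is at most

$$\sum z\,\big[4\lambda_0\lambda(1-q)-(1-2\lambda_0)\delta\big].$$

If $\delta=\lambda$, the bracket is nonpositive because $\lambda_0\le1/6$. Otherwise $\delta\ge8\lambda_0\lambda(1-q)$, and it is again nonpositive. This proves the claim.

The procedure ends almost surely, so at the end $Ee^\Psi\le e^{\lambda_0}\le2$. Thus $\Psi\le4\ln N$ for all resources at once, except with probability $2N^{-3}$.

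All plants together have at most $N^6$ addresses. By (6), except with probability $N^6e^{-K}=N^{-3}$, every address drawn has level at least $e^{-K}$. Every final weight $\lambda$ is then at least $\lambda_0/2$. At a full address, $p_s(v)=g^k_{vF(v)}$. So the use of each resource is at most $2\Psi/\lambda_0\le1152\ln^2N$. ∎

*Proof of Theorem 1.* Solve Problem 3 for each listed tree and each candidate $G$, skipping those for which it is infeasible. Round each solution $2N^2$ times. Among the maps obtained which meet the bound of Lemma 6, return the cheapest.

Let $A=O(\log n\log\log n)$ be the factor in Lemma 4. Let $f$ be a feasible map minimizing $c(f)+A\tau(f)$, and consider the program which Lemma 4 supplies for it. By Lemma 5 and Markov's inequality, one rounding costs at most $(1+1/N)(c(f)+A\tau(f))$ with probability at least $1/(N+1)$. It meets both bounds with probability at least $1/(N+1)-3N^{-3}\ge1/(2N)$. All the roundings fail with probability at most $e^{-N}$. ∎

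**9.** The construction has an economic reading. Let $\mu(s,t,k)\ge0$ be optimal multipliers for (4). Let $\pi(v,s)$, of absolute value at most $480w_vr_{|s|}$, be those for the terms $\Delta_s(v)$. Multipliers which do not occur are taken as zero. In the Lagrangean of Problem 3, the coefficient of $y(v,\alpha)$, with $i=i(\alpha)$, is

$$c_{vi}+\sum_{s\text{ prefix of }\alpha}\Big[\sum_k\Big(g^k_{vi}\sum_{t:\,v\in T_t}\mu(s,t,k)-\mu(s,v,k)\Big)+\pi(v,s)-\sum_{u:\,u^-=v}\pi(u,s)\Big].$$

The plant pays rents on the resources it uses, receives rents from its own branch of the tree, and trades with its parent and children at delivered prices. This outlay depends on the plant's own address alone.

By duality, an optimal $y$ uses only addresses at which the outlay is least, and by (6) only such addresses are drawn. At these polynomially many prices, then, no plant gains by leaving the address it has received.

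This does not contradict the negative result of [Beckmann and Koopmans]. The rents depend on addresses as well as locations, shipments are priced along $T$, and the constraints to which the prices belong are met only on average over the draws. For the realized assignment, the guarantee is that of Theorem 1.

**10.** We now prove Theorem 2, with notation independent of Sections 3 to 9. The plan is to find a device which turns $\ell$ superposed copies of an instance into $\ell+\sqrt\ell/4$ copies of a smaller one, and to repeat it. Recursive composition of this kind is due to [Halperin and Krauthgamer]. The use of complementary sets goes back to [Lund and Yannakakis], and that of the symmetries of colorings to [Feige et al.].

Two published results are needed. First, for some $\varepsilon_0>0$ it is NP-hard to distinguish 5-regular graphs which are 3-colorable ("good") from those in which every 3-coloring leaves a fraction $\varepsilon_0$ of the edges monochromatic ("bad") [Feige et al.].

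Second, consider the following game on such a graph. One player receives a uniform $R$-tuple $u$ of edges, and answers with a proper coloring of the ends of each. There are $6^R$ possible answers $\sigma$. The other receives the tuple $x$ formed by a random end of each edge, and answers with an element of $\{1,2,3\}^R$. They win if the second answer is the restriction $\sigma|_x$ of the first. For a bad graph they win with probability at most $\beta=2^{-\Omega(R)}$ [Raz]. By regularity $x$ is uniform, and given $x$, the tuple $u$ is uniform among its $5^R$ *neighbors*.

Let $W$ be the set of pairs $(u,\sigma)$. Take a $\pm1$ matrix with at most $2\cdot3^R$ rows and with orthogonal columns indexed by $\{1,2,3\}^R$. Columns of a Sylvester matrix will do. For each $x$, each ordered pair $u,u'$ of its neighbors (possibly equal), and each row $\eta$, form the *block*

$$\{(u,\sigma):\eta(\sigma|_x)=1\}\ \cup\ \{(u',\sigma):\eta(\sigma|_x)=-1\}.$$

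Let $\mathcal E$ be this indexed family. Each block has $6^R$ elements, and every element of $W$ lies in some block. We color $W$ with the $6^R$ elements of the group $S_3^R$.

**Lemma 7.** *If the graph is good, some coloring of $W$ shows every color exactly once in every block. If it is bad and $1\le\ell\le1/(8\beta)$, then for any $\ell$ colorings of $W$ there are a color and a block such that the color occurs in the block at least $\ell+\sqrt\ell/4$ times, summed over the colorings.*

*Proof.* For a good graph, let $\sigma^*(u)$ and $\sigma^*(x)$ be the answers given by a proper 3-coloring. Color $(u,\sigma)$ by the unique $\gamma\in S_3^R$ with $\sigma=\gamma\sigma^*(u)$. A block contains $(u,\gamma\sigma^*(u))$ if $\eta(\gamma\sigma^*(x))=1$, and contains $(u',\gamma\sigma^*(u'))$ otherwise. So every color occurs in it, and therefore occurs once.

For a bad graph, let $M$ be the largest total count of a color in a block. We may assume $M\le2\ell$. Fix $\gamma,x,u,u'$. For each $\zeta\in\{1,2,3\}^R$, let $z(\zeta)$ be the total count of $\gamma$ on the pairs $(u,\sigma)$ with $\sigma|_x=\zeta$. Define $z'$ in the same way from $u'$. Write $|z|$ for the sum of the entries of $z$. The blocks with $u=u'$ show that $|z|,|z'|\le2\ell$.

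The count of $\gamma$ in the block with row $\eta$ is

$$\tfrac12(|z|+|z'|)+\tfrac12\langle\eta,z-z'\rangle.$$

The mean square of the inner product over the rows is $\|z-z'\|_2^2$, and exchanging $u$ and $u'$ reverses its sign. Hence

$$M\ge\tfrac12(|z|+|z'|)+\tfrac12\|z-z'\|_2.\tag{8}$$

Put $Q=\max(0,|z|+|z'|-2\langle z,z'\rangle)$, so that $Q\le4\ell$. The entries of $z$ and $z'$ are nonnegative integers, so $\|z-z'\|_2\ge\sqrt Q\ge Q/(2\sqrt\ell)$.

Now take $\gamma$ and $x$ uniform, and $u,u'$ independent uniform neighbors of $x$. Then $E|z|=E|z'|=\ell$. For fixed $\gamma$, let the first player answer $\sigma$ with probability equal to the count of $\gamma$ on $(u,\sigma)$ divided by $2\ell$. Let the second draw $u'$ and answer $\zeta$ with probability $z'(\zeta)/(2\ell)$. The remaining probability is assigned arbitrarily.

These strategies win with probability at most $\beta$, which gives $E\langle z,z'\rangle\le4\ell^2\beta\le\ell/2$. Thus $EQ\ge\ell$, and averaging (8) gives $M\ge\ell+\sqrt\ell/4$. ∎

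**11.** Let $H$ be an integer to be fixed below, and take $R=O(\log H)$ so that $\beta\le1/(8H^2)$. Put $\ell_0=1$ and $\ell_{j+1}=\lceil\ell_j+\sqrt{\ell_j}/4\rceil$. By induction, $1+j/9\le\sqrt{\ell_j}\le j+1$.

Let $K=(H+1)^2$ and $J=\lceil H\log_2|\mathcal E|\rceil$. Assign to each sequence $(e_1,\dots,e_H)$ of blocks its own $J$-element subset of $\{1,\dots,2J\}$, called its *type*. This is possible because $\binom{2J}{J}\ge2^J$. The plants and the locations are, respectively, the sequences

$$(w_1,e_1,\dots,w_H,e_H,\xi)\qquad\text{and}\qquad(\gamma_1,e_1,\dots,\gamma_H,e_H,\xi),$$

where $e_j\in\mathcal E$, $w_j\in e_j$, $\gamma_j\in S_3^R$ and $\xi\in\{1,\dots,K\}^{2J}$. There are $n=(6^R|\mathcal E|)^HK^{2J}$ of each. A *cluster* is the set of plants, or of locations, with given first $2H$ entries.

Define the *closeness* of two distinct plants, or of two distinct locations, as follows. In different clusters it is the number of initial entries on which they agree. Within a cluster it is $2H+2(p-1)$, where $p$ is the first coordinate at which their $\xi$ differ, plus 1 if $p$ belongs to the cluster's type. A location has infinite closeness to itself.

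Put $L=2H+4J$ and $\Theta=n^22^{n^\kappa}$. Plants of closeness $l$ exchange $\Theta^l$ tons. Distinct locations of closeness $l$ are at distance $\Theta^{L-l}$, which defines an ultrametric. Put $c=0$.

If the graph is good, replace each $w_j$ by its color from Lemma 7. This maps plants one-to-one onto locations and decreases no closeness. Its cost is less than $n^2\Theta^L$.

Suppose the graph is bad. Let $F$ have fewer than $\ell_H$ plants on every location and cost less than $\Theta^{L+1}$. We derive a contradiction.

The bound on cost implies that $F$ decreases no closeness. In particular it sends each cluster of plants into one cluster of locations. These two clusters have the same type. Otherwise some $p$ belongs to the first type and not to the second. The $K^{2J-p+1}$ plants of the cluster with given $\xi_1,\dots,\xi_{p-1}$ would then go to locations agreeing on the first $p$ coordinates of $\xi$. There are $K^{2J-p}$ such locations, so one would receive at least $K\ge\ell_H$ plants.

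Thus $F$ preserves the entries $e_j$, and maps prefixes of plants of each length up to $2H$ to prefixes of locations. We claim that for each $j\le H$, some prefix of length $2j$ is the image of $\ell_j$ prefixes of plants. This is clear for $j=0$.

Given $\ell_j$ such prefixes $P$, with $j<H$, each defines a coloring of $W$: the color of $w$ is the last entry of the image of $(P,w)$. Since $\ell_j\le H^2$, Lemma 7 applies. It gives a color $\gamma$ and a block $e$ such that at least $\ell_{j+1}$ prefixes $(P,w,e)$ have the same image, ending in $(\gamma,e)$. This proves the claim.

For $j=H$ we find $\ell_H$ clusters of plants inside one cluster of locations. All clusters have the same size, so some location holds at least $\ell_H$ plants. This is the contradiction sought.

If the graph has $n_0$ vertices, then $\log n=O(H\log n_0\log^2H)$. Take $H=\lceil(\log n_0)^{4/\varepsilon}\rceil$, assuming as we may that $\varepsilon<1$. The instance has quasi-polynomial size, and for large $n_0$ we have $\log n\le H^{1+\varepsilon/2}$. Therefore

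$$(\log n)^{2-\varepsilon}\le H^{2-\varepsilon^2/2}<H^2/81\le\ell_H .$$

For a good graph, an algorithm as in Theorem 2 would return a map with fewer than $\ell_H$ plants per location and cost less than $2^{n^\kappa}n^2\Theta^L=\Theta^{L+1}$. For a bad graph no such map exists. The algorithm would thus decide an NP-hard question in randomized quasi-polynomial time, and Theorem 2 follows. ∎

---

¹ The real random numbers are only compared with rationals of polynomial length, and can be generated one bit at a time.
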